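# The Limits of Transfer in Bayesian Quadrature with Stationary Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-output Bayesian quadrature estimates an integral with the help of evaluations of related functions. We determine how much the convergence rate can gain from any stationary matrix-valued kernel and any design. Suppose the integrand has a Matérn prior of Sobolev order $\alpha>p/2$ on $\mathbb R^p$, and the measure has a compactly supported density of smoothness $t\ge0$. With $D$ outputs and $n$ noise-free evaluations in total, where $2\le D\le2^n$, the smallest posterior standard deviation that can be guaranteed over a ball of such densities has exact order $(n\log D)^{-(\alpha+t)/p}$. Process convolution kernels attain it. Our main result is that this exponent cannot be improved even if the kernel is designed after the measures are known. A kernel with $D$ outputs can make any $D-1$ integrals exact. For $D$ independent random densities of smoothness $t>0$, however, almost surely no stationary kernel with $D$ outputs beats $n^{-(\alpha+t)/p}$ on all of them. For isotropic kernels on Euclidean space or the sphere, in dimension $p\ge2$, one random density suffices. The method also removes the logarithmic loss from the known lower bound for $L_2$ approximation of Sobolev functions by translates.

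## 1 Introduction

Bayesian quadrature (BQ) places a Gaussian process prior on an integrand and returns a posterior distribution for its integral. Xi, Briol and Girolami (2018) showed how a joint prior lets several integration problems inform one another. For separable kernels and a common point set, they proved that the method converges at the rate available for a single integrand. They gave no rate for their second family of priors, the process convolution kernels. They also left the choice of design open, and suggested that purpose-built matrix-valued kernels might bring very large gains.

This paper asks how large such gains can be. We fix the prior on the function to be integrated and optimise over everything else: the other outputs, their cross-covariances, the allocation of evaluations, the nodes and the weights. The joint prior is only required to be stationary. The answer has three parts.

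1. Transfer can improve the rate. One blurred copy of the integrand adds the smoothness $t$ of the density to the smoothness $\alpha$ of the integrand, which no separable kernel can do.
2. Over a ball of densities, all further outputs together are worth a factor of order $\log D$ in the number of evaluations.
3. Tailoring the kernel to the measures has a sharp threshold. With $D$ outputs, $D-1$ integrals can be made exact. With one more typical measure, the exponent returns to $(\alpha+t)/p$.

The third statement is the difficult one. A kernel chosen with hindsight has a free matrix at every frequency, so it has at least as many parameters as the measures themselves. We show that, after normalisation, only $D-1$ of these parameters per frequency matter. The measures that can be integrated well then lie near an algebraic set of large codimension. The degree of this set is only exponential in the number of frequencies, because a quadrature rule does not depend on the order of its nodes.

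Our lower bounds concern random or worst-case densities. No such bound can hold for one prescribed measure and all stationary kernels, as Proposition 1(i) shows.

## 2 Methodology

**Multi-output Bayesian quadrature.** Let $\boldsymbol f=(f_1,\dots,f_D)$ have a $\mathcal{GP}(\boldsymbol 0,\boldsymbol C)$ prior on $\mathbb R^p$, and let $\|\cdot\|_{\boldsymbol C}$ be the norm of the associated reproducing kernel Hilbert space. For a target output $d$ and a measure $\Pi$, define

$$
e_n(\boldsymbol C,d,\Pi)=\inf\ \sup_{\|\boldsymbol f\|_{\boldsymbol C}\le1}\Big|\Pi[f_d]-\sum_{i=1}^n w_if_{o_i}(x_i)\Big|.
$$

The infimum is over all nodes $x_i\in\mathbb R^p$, output labels $o_i\in\{1,\dots,D\}$ and weights $w_i\in\mathbb R$. The supremum equals the prior standard deviation of the error, and BQ uses the weights that minimise it. Hence $e_n$ is the smallest posterior standard deviation obtainable from $n$ evaluations, including sequentially chosen ones. When there are several integrals, we allow each its own $n$ evaluations. This only strengthens our lower bounds.

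**Stationary kernels.** Write $\hat\nu(\omega)=\int e^{-2\pi i\omega\cdot x}\nu(\mathrm dx)$ and $\langle\omega\rangle^2=1+4\pi^2|\omega|^2$. We call $\boldsymbol C$ *stationary* if it is continuous and depends only on $x-x'$. We call it *isotropic* if, in addition, $\boldsymbol C(Rx,Rx')=\boldsymbol C(x,x')$ for all rotations $R$.

A stationary kernel has a positive semi-definite matrix-valued spectral measure (Cramér, 1940). Let $\boldsymbol S(\omega)$ be the density of its absolutely continuous part. The error of a rule is represented by the vector measure $\boldsymbol\nu=\Pi\boldsymbol e_d-\sum_iw_i\delta_{x_i}\boldsymbol e_{o_i}$, and its squared worst-case error is at least

$$
\int\hat{\boldsymbol\nu}(\omega)^*\boldsymbol S(\omega)\hat{\boldsymbol\nu}(\omega)\,\mathrm d\omega. \tag{1}
$$

An output has the *Matérn prior of order $\alpha$* if its spectral measure has density $\langle\omega\rangle^{-2\alpha}$. The corresponding Hilbert space is the Sobolev space $H^\alpha$. Two families of stationary kernels are standard (Álvarez et al., 2012).

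- The *separable* kernel is $\boldsymbol Bc(x,x')$. Suppose $c$ is Matérn of order $\alpha$, $\boldsymbol B_{dd}=1$, and $\Pi$ has a density bounded below on a cube. Then $e_n$ is at least of order $n^{-\alpha/p}$, whatever $\boldsymbol B$ is. To see this, test the rule on $\boldsymbol B\boldsymbol e_dg$, where $g$ is the usual sum of bumps avoiding all $n$ nodes.
- The *process convolution* kernel describes outputs obtained by filtering common latent functions. We use the case in which $f_1$ is Matérn and $f_d(x)=\int G_d(y-x)f_1(y)\,\mathrm dy$ for $d\ge2$. If $\Pi$ has density $\rho$, a rule using only filtered outputs has worst-case error

$$
\Big\|\rho-\sum_iw_iG_{o_i}(\cdot-x_i)\Big\|_{H^{-\alpha}}. \tag{2}
$$

**Earlier work.** Rates for one output are well understood (Briol et al., 2019; Krieg and Sonnleitner, 2020; Mahsereci and Karvonen, 2026). For related integrals, rates are known for specific constructions such as multilevel BQ (Li et al., 2023) and conditional BQ (Chen et al., 2024). Zaytsev and Burnaev (2016) studied minimax interpolation with variable-fidelity data, and Chen et al. (2026) studied how design geometry affects the value of auxiliary outputs. We know of no earlier lower bound covering all stationary matrix-valued kernels.

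Equation (2) connects the problem to approximation by translates, where the closest results are found. Maiorov (2005) proved lower bounds for Sobolev balls on the torus that are sharp up to a logarithmic factor. Dũng and Micchelli (2013) and Dũng and Huy (2020) extended his method to other classes. In these works, the function that is hard to approximate is chosen after the generator.

We borrow Maiorov's idea of viewing Fourier coefficients as polynomials in the nodes. Volume estimates near complex varieties are also classical (Demmel, 1988), as is the factor $n!$ in the degree of a secant variety. The new step is to combine these tools with an elimination of the kernel, so that the hard measures can be fixed first.

## 3 Theoretical results

Fix $\alpha>p/2$ and $c_0>0$. We measure the smoothness of a density by

$$
\|\rho\|_t=\sup_{R\ge0}\,(1+R)^t\,\|\hat\rho\|_{L_2(|\omega|\ge R)} .
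$$

This is the $L_2$ norm when $t=0$, and a norm on the Besov space $B^t_{2,\infty}$ when $t>0$. We begin with what transfer can achieve. Proofs are deferred to Appendix B.

**Proposition 1 (Gains from convolution).** *Let $f_1$ have the Matérn prior of order $\alpha$.*

*(i) For any probability measures $\Pi_1,\dots,\Pi_{D-1}$, there is a stationary $D$-output kernel with $e_1(\boldsymbol C,1,\Pi_j)=0$ for every $j$.*

*(ii) For each $t\ge0$, there is a two-output isotropic process convolution kernel such that*

$$
e_n(\boldsymbol C,1,\Pi)=\mathcal O\big(n^{-(\alpha+t)/p}\big)
$$

*for every $\Pi$ with a compactly supported density $\rho$ satisfying $\|\rho\|_t<\infty$.*

The lower bounds use random perturbations of a measure. Fix a non-zero $\psi\in C_c^\infty((0,1)^p)$ that is radial about the centre of the cube, with $\int\psi=0$ and $|\psi|\le1$. For an integer $N$, let

$$
h_N(x)=\sum_{q\in\{0,\dots,N-1\}^p}U_{N,q}\,\psi(Nx-q),
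$$

where all the $U_{N,q}$ are independent and uniform on $[-1,1]$. We use two assumptions.

- **(A₁)** Each target output $d$ satisfies $\boldsymbol S_{dd}(\omega)\ge c_0\langle\omega\rangle^{-2\alpha}$ for almost every $\omega$.
- **(A₂)** For some $t>0$, the measures $\Pi_1,\Pi_2,\dots$ are independent copies of
$$
\Pi_0(\mathrm dx)+a\sum_{\ell\ge1}2^{-\ell t}h_{2^\ell}(x)\,\mathrm dx .
$$
Here $\Pi_0$ is any probability measure with $\Pi_0(\mathrm dx)\ge\delta_0\,\mathrm dx$ on $[0,1]^p$, and $0<a\le\delta_0(2^t-1)/2$.

Assumption (A₁) places no condition on the other outputs or on the cross-covariances, and $\boldsymbol S$ may be singular. The perturbation in (A₂) may be arbitrarily small. It has finite $\|\cdot\|_t$ norm, because $\|h_N\|_{H^k}=\mathcal O(N^k)$ for every integer $k\ge0$. Proposition 1(ii) therefore applies to every $\Pi_j$ whenever $\Pi_0$ has a smooth, compactly supported density.

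Constants $c,C>0$ may depend on $p,\alpha,t,c_0,\psi$ and $a$. In this section, dependence on $D$ is shown by a subscript.

**Theorem 1 (A kernel with $D$ outputs cannot be tailored to $D$ measures).** *Under* (A₂), *the following holds almost surely. For every $D$, all distinct indices $i_1,\dots,i_D$ and all targets $d_1,\dots,d_D\in\{1,\dots,D\}$,*

$$
\liminf_{n\to\infty}\ n^{(\alpha+t)/p}\ \inf_{\boldsymbol C}\ \max_{1\le j\le D}e_n(\boldsymbol C,d_j,\Pi_{i_j})\ \ge\ c_D>0 .
$$

*The infimum is over all stationary $D$-output kernels satisfying* (A₁).

The kernel may depend on the measures and on $n$. Taking $d_j=j$ gives the problem of computing $\Pi_1[f_1],\dots,\Pi_D[f_D]$ posed by Xi et al. (2018). Taking $d_j=1$ shows that any given kernel attains $e_n=o(n^{-(\alpha+t)/p})$ for at most $D-1$ members of the whole sequence of measures. By Proposition 1, both the number $D-1$ and the exponent are sharp.

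A single measure is already hard if the kernel is chosen before it, or if the kernel is isotropic.

**Theorem 2 (Lower bounds for a single measure).** *Let $\Pi=\Pi_1$ be as in* (A₂).

*(i) For each fixed stationary $D$-output kernel and each target $d$ satisfying* (A₁), *almost surely*

$$
\liminf_{n\to\infty}\,(n\log 2D)^{(\alpha+t)/p}\,e_n(\boldsymbol C,d,\Pi)\ge c .
$$

*(ii) Let $p\ge2$. Almost surely, for every $D$ and $d$,*

$$
\liminf_{n\to\infty}\,n^{(\alpha+t)/p}\,\inf_{\boldsymbol C}e_n(\boldsymbol C,d,\Pi)\ge c_D ,
$$

*where the infimum is over all isotropic $D$-output kernels satisfying* (A₁).

Finally, we give the exact dependence on both $n$ and $D$. Let $\mathcal P_t$ be the set of probability measures whose densities are supported in $[-1,2]^p$ and satisfy $\|\rho\|_t\le A_0$. Here $A_0$ is a sufficiently large constant depending on $p$ and $t$.

**Theorem 3 (Optimal rate over all stationary kernels).** *Let $t\ge0$, $n\ge1$ and $2\le D\le2^n$. Then*

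$$
c\,(n\log D)^{-(\alpha+t)/p}\ \le\ \inf_{\boldsymbol C}\ \sup_{\Pi\in\mathcal P_t}e_n(\boldsymbol C,1,\Pi)\ \le\ C\,(n\log D)^{-(\alpha+t)/p},
$$

*where the infimum is over stationary $D$-output kernels whose first output has the Matérn prior of order $\alpha$. The upper bound is attained by a process convolution kernel depending on $n$ and $D$. The lower bound already holds on a set of at most $2D$ measures with uniformly bounded densities, which depends on $n$ and $D$ but not on the kernel.*

The case $t=0$ shows how far the constant-factor intuition of Xi et al. extends. If the density is only known to be bounded, no stationary relation between integrands improves on $n^{-\alpha/p}$, and the best constant has order $(\log D)^{-\alpha/p}$.

## 4 Applications

**Multi-fidelity modelling.** Suppose that an expensive model is accompanied by $D-1$ cheaper ones, and that every evaluation costs at least $\gamma$. Fix any stationary joint prior satisfying (A₁). By Theorem 2(i), for almost every measure in (A₂), reaching a sufficiently small posterior standard deviation $\varepsilon$ costs at least

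$$
c\,\gamma\,\varepsilon^{-p/(\alpha+t)}/\log 2D .
$$

Proposition 1(ii) identifies a low-fidelity model that attains this exponent, namely a smoothed version of the expensive one. The construction relies on exact evaluations and an exactly known filter.

**Global illumination.** Rendering requires integrating one environment map against many reflectance functions on the sphere. A common device is to store a few prefiltered copies of the map and combine look-ups from them (Kautz and McCool, 2000). With rotationally symmetric filters, this is multi-output quadrature with an isotropic kernel.

Let $Y_{ki}$ be real spherical harmonics of degree $k$ on $\mathbb S^p$, orthonormal for the uniform probability measure. We consider continuous kernels of the form

$$
\boldsymbol C(x,x')=\sum_{k\ge0}\boldsymbol S_k\sum_iY_{ki}(x)Y_{ki}(x'),\qquad \boldsymbol S_k\succeq0,\quad(\boldsymbol S_k)_{11}\ge c_0(1+k)^{-2\alpha}. \tag{3}
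$$

The error $e_n$ is now defined with nodes on the sphere. Let $E_N$ be the span of the harmonics of degrees $N,\dots,2N-1$. Draw $g_1,g_2,\dots$ independently, with $g_\ell$ uniform on $\{g\in E_{2^\ell}:\|g\|_\infty\le1\}$. For $t>0$, let $\Pi$ have density $1+(2^t-1)\sum_{\ell\ge1}2^{-\ell t}g_\ell$.

**Theorem 4 (Lower bound on the sphere).** *Let $p\ge2$. Almost surely, for every $D$,*

$$
\liminf_{n\to\infty}\,(n\log2D)^{(\alpha+t)/p}\,\inf_{\boldsymbol C}e_n(\boldsymbol C,1,\Pi)\ge c ,
$$

*where the infimum is over all $D$-output kernels of the form* (3).

For a Sobolev prior of order $3/2$ on $\mathbb S^2$, as in the experiment of Xi et al., the limit is $(n\log 2D)^{-3/4-t/2}$. It holds even if the filters are optimised for this particular density.

**Approximation by translates.** The same argument closes the logarithmic gap for Sobolev balls on the torus $\mathbb T^p$. Two functions are enough to defeat every generator.

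**Corollary 1.** *Let $r>0$. For every $n$, there are $g_1,g_2$ in the unit ball of $H^r(\mathbb T^p)$ such that*

$$
\inf_{\varphi\in L_2}\ \max_{j=1,2}\ \inf_{w_i,x_i}\Big\|g_j-\sum_{i=1}^nw_i\varphi(\cdot-x_i)\Big\|_{L_2}\ge c_{p,r}\,n^{-r/p}.
$$

Translates of a Dirichlet kernel achieve the order $n^{-r/p}$ on the whole ball, so this bound is sharp.

## 5 Conclusion

We have determined the best rate that stationary multi-output BQ can guarantee for a Matérn integrand and a density of given smoothness. Related functions can convert smoothness of the density into faster convergence. Beyond that, their number contributes only a logarithm, and a kernel with $D$ outputs can be tailored to only $D-1$ typical measures.

Several questions remain. We have not optimised the constants $c_D$, and on the sphere we have proved only the lower bound. It would also be useful to know how much of the gain survives when the filtered outputs are noisy.

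## A Additional Background

### A.1 Algebraic sets

The degree of a complex algebraic set is the sum of the degrees of its irreducible components. Closures and open sets refer to the Zariski topology. We use three standard facts; see Heintz (1983) for the first two and Chirka (1989) for the third.

- **(G1)** Degree is subadditive under unions and multiplicative under Cartesian products. Bézout's inequality states that $\deg(V\cap V')\le\deg V\deg V'$. The closure of an affine image of $V$ has degree at most $\deg V$.
- **(G2)** Let $V$ be irreducible of dimension $r$, and let $O\subset V$ be dense and open. A generic affine subspace of codimension $r$ meets $V$ in exactly $\deg V$ points, all in $O$.
- **(G3)** Let $V\subset\mathbb C^M$ be irreducible of dimension $r$. The $2r$-dimensional volume of $V$ inside any Euclidean ball of radius $\tau$ is at most $\deg V\cdot\pi^r\tau^{2r}/r!$. If the centre lies on $V$, this volume is at least $\pi^r\tau^{2r}/r!$ (Lelong's inequality).

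### A.2 Two volume inequalities

Every section of the unit cube of codimension $k$ has volume at most $2^{k/2}$ (Ball, 1989). Consequently, every orthogonal projection of a uniform vector in a cube $[-1,1]^m$ has density at most $1$.

A centred Gaussian vector $(\xi_i)$ satisfies $\mathbb P(\max_i|\xi_i|\le s)\ge\prod_i\mathbb P(|\xi_i|\le s)$ (Šidák, 1967).

### A.3 Wavelets

We use a compactly supported orthonormal tensor wavelet basis of $L_2(\mathbb R^p)$, whose regularity exceeds the absolute value of every Sobolev order that occurs. Let $\beta_j(g)$ be the vector of wavelet coefficients of $g$ at level $j\ge0$, and let $\beta_{-1}(g)$ contain the scaling coefficients at level $0$. Then (Meyer, 1992)

$$
\|g\|_{H^s}^2\asymp\sum_{j\ge-1}2^{2sj}|\beta_j(g)|^2,\qquad|\beta_j(\rho)|\le C2^{-jt}\|\rho\|_t . \tag{4}
$$

The second estimate follows from the first by splitting $\rho$ at frequency $2^j$. The high part has $L_2$ norm at most $2^{-jt}\|\rho\|_t$, and the low part has $H^{t+1}$ norm at most $C2^j\|\rho\|_t$.

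## B Proofs

### Proof of Proposition 1

(i) Put $f_{j+1}(x)=\int f_1(x+y)\,\Pi_j(\mathrm dy)$. The joint kernel is stationary, and $f_{j+1}(0)=\Pi_j[f_1]$.

(ii) This adapts the usual construction for approximation by translates of a Green's function (DeVore and Ron, 2010). Take an integer $b$ with $2b>\max(t,p)$, and put $f_2=(1-\Delta)^{-b}f_1$. Then $\|\boldsymbol f\|_{\boldsymbol C}=\|f_1\|_{H^\alpha}=\|f_2\|_{H^{\alpha+2b}}$.

Let $\rho_j$ be the part of the wavelet expansion of $\rho$ below level $j$, and put $g=(1-\Delta)^b\rho_j$. Both functions are supported in a cube independent of $j$. By (4),

$$
\|\rho-\rho_j\|_{H^{-\alpha}}\le C2^{-j(\alpha+t)}\|\rho\|_t,\qquad\|g\|_{L_2}\le C2^{j(2b-t)}\|\rho\|_t .
$$

In the identity $\int\rho_jf_1=\int gf_2$, replace $f_2$ by its piecewise polynomial interpolant of sufficiently high degree on a grid of mesh $2^{-j}$. This uses $\mathcal O(2^{jp})$ evaluations. The interpolation error in $L_2$ on the cube is $\mathcal O(2^{-j(\alpha+2b)})\|f_2\|_{H^{\alpha+2b}}$. The total error is therefore $\mathcal O(2^{-j(\alpha+t)})\|\boldsymbol f\|_{\boldsymbol C}$. Take $2^{jp}\asymp n$. ∎

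### Auxiliary results

The first lemma says that a random vector is unlikely to lie near an algebraic set of moderate degree and large codimension.

**Lemma 1.** *Let $Y$ be a random vector in $\mathbb R^M$ or $\mathbb C^M$, and let $\kappa\in\{M,2M\}$ be the real dimension of that space. Suppose that $Y$ has density at most $A^\kappa$ and that $|Y-y_0|\le A\sqrt\kappa$, for some $A\ge1$ and some fixed $y_0$. Let $W\subset\mathbb C^M$ be algebraic, of dimension at most $r\le\kappa/2$. Then, for $0<\varepsilon\le1$,*

$$
\mathbb P\big(\operatorname{dist}(Y,W)\le\varepsilon\sqrt\kappa\big)\le\deg W\cdot(40A^2)^\kappa\,\varepsilon^{\kappa-2r}.
$$

*Proof.* Put $\tau=\varepsilon\sqrt\kappa$. For each component $V$ of $W$, choose a maximal $2\tau$-separated set of points of $V$ within distance $(A+1)\sqrt\kappa$ of $y_0$. The open balls of radius $\tau$ about these points are disjoint, and they lie in the ball of radius $3A\sqrt\kappa$ about $y_0$. By (G3), there are at most $\deg V\cdot(3A/\varepsilon)^{2r}$ such points.

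If $\operatorname{dist}(Y,W)\le\tau$, then $Y$ is within $3\tau$ of one of the chosen points. A ball of radius $3\tau$ in $\mathbb R^\kappa$ has volume at most $(3\varepsilon\sqrt{2\pi e})^\kappa$. A union bound and $9\sqrt{2\pi e}<40$ complete the proof. ∎

Next we describe the Fourier coefficients of quadrature rules. Let $\Lambda=\{0,\dots,K-1\}^p$ and $m=K^p$, and assume

$$
K\ge2\lceil n^{1/p}\rceil,\qquad m\ge n\log2D . \tag{5}
$$

For $s\le n$, let $\Sigma_s\subset\mathbb C^\Lambda$ be the closure of the set of vectors $(\sum_{i=1}^sw_iz_i^k)_{k\in\Lambda}$, with $w_i\in\mathbb C$ and $z_i\in\mathbb C^p$. In particular, $\Sigma_0=\{0\}$. Put

$$
Z=\bigcup_{n_1+\dots+n_D=n}\Sigma_{n_1}\times\dots\times\Sigma_{n_D}.
$$

**Lemma 2.** *Under* (5), *$\dim Z=(p+1)n$ and $\deg Z\le e^{(p!+1)m}$.*

*Proof.* The set $\Sigma_1$ is the affine cone over the Segre–Veronese embedding of $(\mathbb P^1)^p$ of multidegree $(K-1,\dots,K-1)$. It is irreducible, of dimension $p+1$ and degree $p!(K-1)^p$. For $1\le s\le n$, the sum map $\sigma:\Sigma_1^s\to\Sigma_s$ has dense image.

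Take $w_i=1$, and take distinct $z_i$ from a product grid with $\lceil n^{1/p}\rceil$ points per side. At this point, the differential of the parametrisation of $\Sigma_s$ sends $(\dot w,\dot z)$ to the functional

$$
P\mapsto\sum_i\big(\dot w_iP(z_i)+\dot z_i\cdot\nabla P(z_i)\big)
$$

on polynomials of degree less than $K$ in each variable. By (5) and tensor-product Hermite interpolation, the values and gradients of $P$ at the $z_i$ can be prescribed freely. The differential is therefore injective, and $\dim\Sigma_s=(p+1)s=\dim\Sigma_1^s$.

Hence $\sigma$ has finite, non-empty fibres over a dense open set $O\subset\Sigma_s$. The tuples with two equal entries form a set of smaller dimension, so we may shrink $O$ to avoid its image. Each fibre over $O$ then contains at least $s!$ points, since it is invariant under permutations.

Choose an affine subspace $H$ as in (G2). The finite set $\Sigma_1^s\cap\sigma^{-1}(H)$ has at least $s!\deg\Sigma_s$ points. Since $\sigma$ is linear, (G1) shows that it has at most $(\deg\Sigma_1)^s$ points. Thus $\deg\Sigma_s\le(p!\,m)^s/s!$. The multinomial theorem and (5) give

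$$
\deg Z\le\frac{(p!\,mD)^n}{n!}\le D^ne^{p!\,m}\le e^{(p!+1)m}.\qquad∎
$$

The next set allows the kernel to be arbitrary at every frequency. Fix targets $d_1,\dots,d_J$. Let $W\subset\mathbb C^{J\times\Lambda}$ be the closure of the set of arrays

$$
y_{jk}=\frac1{v_{k,d_j}}\sum_{d=1}^D\mu^j_{dk}\,v_{k,d}, \tag{6}
$$

where $\mu^1,\dots,\mu^J\in Z$, and where $v_k\in\mathbb C^D$ has $v_{k,d_j}\ne0$ for all $j$ and $k$. Since $Z$ is a cone, so is $W$.

**Lemma 3.** *Under* (5), *$\dim W\le(p+1)nJ+(D-1)m$ and $\deg W\le(2e^{p!+1})^{Jm}$.*

*Proof.* Rescaling $v_k$ leaves (6) unchanged, so we may normalise $v_{k,d_1}=1$. Counting the remaining parameters gives the dimension bound.

After clearing denominators, (6) is a system of $Jm$ quadratic equations in $(\mu,v,y)$. By (G1), its solution set in $Z^J\times\mathbb C^{Dm}\times\mathbb C^{Jm}$ has degree at most $2^{Jm}(\deg Z)^J$. Keep only the components that meet the open set on which all $v_{k,d_j}$ are non-zero. The closure of their projection to the $y$ coordinates is $W$. Now apply (G1) and Lemma 2. ∎

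We also need the Fourier transform of $h_N$ to be spread out. The modulus $|\hat\psi|$ is radial, and $\hat\psi$ is analytic and not identically zero. We can therefore fix $r_0\in(0,1/8)$ such that $\hat\psi$ has no zeros in $r_0\le|\omega|\le2r_0$.

**Lemma 4.** *There are $L,A\ge1$, depending only on $\psi$, with the following property. Let $N\ge2L$, and let $\Omega$ be a finite subset of $\{r_0N\le|\omega|\le2r_0N\}$. Suppose that the $2|\Omega|$ points $\pm\omega$, $\omega\in\Omega$, are mutually at least $L$ apart. Then $(N^{p/2}\hat h_N(\omega))_{\omega\in\Omega}$ has density at most $A^{2|\Omega|}$ on $\mathbb C^\Omega$, and norm at most $AN^{p/2}$.*

*Proof.* The vector equals $TU$, where $T$ is the real-linear map

$$
(TU)_\omega=N^{-p/2}\hat\psi(\omega/N)\sum_qU_{N,q}\,e^{-2\pi i\omega\cdot q/N}.
$$

For $u\in\mathbb C^\Omega$, its adjoint has the form $(T^*u)_q=N^{-p/2}\sum_{\eta\in\pm\Omega}b_\eta e^{2\pi i\eta\cdot q/N}$, where $|b_{\pm\omega}|=|u_\omega\hat\psi(\omega/N)|/2$. In particular, $|b|\asymp|u|$.

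We follow Ingham (1936). For a non-negative, non-zero $\phi\in C_c^\infty(\mathbb R^p)$, Poisson summation gives

$$
N^{-p}\sum_{q\in\mathbb Z^p}\phi(q/N)\Big|\sum_\eta b_\eta e^{2\pi i\eta\cdot q/N}\Big|^2=\sum_{\eta,\eta'}b_\eta\bar b_{\eta'}\sum_{l\in\mathbb Z^p}\hat\phi(Nl+\eta'-\eta).
$$

The set $\pm\Omega+N\mathbb Z^p$ is $L$-separated, because $|\eta|<N/4$. Since $\hat\phi$ decays rapidly, a large $L$ ensures that, for each $\eta$, the values of $|\hat\phi|$ with $(\eta',l)\ne(\eta,0)$ sum to at most $\hat\phi(0)/2$. The quadratic form then lies between $\frac12\hat\phi(0)|b|^2$ and $\frac32\hat\phi(0)|b|^2$.

Apply this to a minorant and to a majorant of the indicator of $[0,1)^p$. It follows that $c|u|\le|T^*u|\le C|u|$. Thus $T$ is an orthogonal projection of rank $2|\Omega|$, followed by an isomorphism with singular values in $[c,C]$. The density bound follows from Section A.2, and the norm bound from $|U|\le N^{p/2}$. ∎

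We now combine these lemmas at a single scale. The definition of $e_n$ applies unchanged to finite signed measures.

**Lemma 5.** *Let $\Pi_j=\Pi_j^0+\theta h_N^{(j)}\,\mathrm dx$. Here $\theta>0$, the $\Pi_j^0$ are fixed finite signed measures, and the $h_N^{(j)}$ are independent copies of $h_N$. Consider one of three cases.*

*(a) There are $D$ measures, with arbitrary fixed targets $d_j$.*

*(b) There are $2D$ measures, all with the same target.*

*(c) There is one measure, $p\ge2$, and only isotropic kernels are considered.*

*If $N^p\ge Cn\log2D$, then with probability at least $1-2e^{-cDN^p}$, every stationary $D$-output kernel satisfying* (A₁) *has*

$$
\max_je_n(\boldsymbol C,d_j,\Pi_j)\ge c\,\theta N^{-\alpha}.
$$

*The constants do not depend on $\theta$ or on the $\Pi_j^0$. They may depend on $D$ in cases (a) and (c), but not in case (b).*

*Proof.* **Step 1: choice of frequencies.** For a constant $\delta\le r_0/(2\sqrt p)$, put $K=\lfloor\delta N/L\rfloor$ and

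$$
\omega(k,\xi)=\tfrac32r_0N\,(1,0,\dots,0)+L(k+\xi),\qquad k\in\Lambda,\quad\xi\in[0,1)^p .
$$

These points fill a box $Q$ in the annulus of Lemma 4. Let $J=D$ in cases (a) and (c), and $J=2D$ in case (b). Put $M=Jm$.

In case (c), write $\Pi$ for the single measure. Let $R_j$ rotate the first two coordinates through the angle $\pi(j-1)/D$. Define $\Pi_j$ to be the image of $\Pi$ under $R_j^{-1}$, for $j\le D$, and give all these measures the original target. Then $\hat\Pi_j(\omega)=\hat\Pi(R_j\omega)$. By isotropy, they all have the same error $e_n$. Choose $\delta$, depending on $D$, so small that the $2D$ boxes $\pm R_jQ$ are at mutual distance at least $cN$.

In all cases, taking $C$ large ensures that $m\asymp N^p$, that (5) holds, and that the separation conditions of Lemma 4 hold. By Lemma 3, we may also ensure that

$$
M-\dim W\ge m/2\ \text{ in (a) and (c)},\qquad M-\dim W\ge M/4\ \text{ in (b)}. \tag{7}
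$$

Indeed, it suffices that $m\ge2(p+1)nD$ and $m\ge4(p+1)n$, respectively.

**Step 2: an event that does not involve the kernel.** Define

$$
Y(\xi)=\Big(\theta^{-1}N^{p/2}\,\hat\Pi_j(\omega(k,\xi))\Big)_{j\le J,\ k\in\Lambda}\in\mathbb C^M .
$$

Apply Lemma 4 to each independent measure in cases (a) and (b), and to the union of the rotated frequency sets in case (c). The measures $\Pi_j^0$ contribute only a deterministic shift. Hence $Y(\xi)$ satisfies the hypotheses of Lemma 1 with $\kappa=2M$ and a constant $A$.

By Lemmas 1 and 3, for each $\xi$,

$$
\mathbb P\big(\operatorname{dist}(Y(\xi),W)\le\varepsilon\sqrt{2M}\big)\le C^M\varepsilon^{2(M-\dim W)} .
$$

By (7), a sufficiently small constant $\varepsilon$ makes this at most $e^{-M}$. In case (b), $\varepsilon$ does not depend on $D$. By Fubini's theorem and Markov's inequality, with probability at least $1-2e^{-M}$ the distance exceeds $\varepsilon\sqrt{2M}$ on at least half of $[0,1)^p$. On this event,

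$$
\int_{[0,1)^p}\operatorname{dist}(Y(\xi),W)^2\,\mathrm d\xi\ge\varepsilon^2M . \tag{8}
$$

**Step 3: reduction of the kernel to one vector per frequency.** Fix any admissible kernel and a frequency $\omega$. For a unit vector $u\in\mathbb C^D$, put $v_d=u^*\boldsymbol S(\omega)^{1/2}\boldsymbol e_d$. By the Cauchy–Schwarz inequality,

$$
\Big|\sum_dv_dz_d\Big|^2\le z^*\boldsymbol S(\omega)z\qquad\text{for all }z\in\mathbb C^D. \tag{9}
$$

We can choose $u$ so that $|v_{d_j}|^2\ge\lambda\boldsymbol S_{d_jd_j}(\omega)$ for all $j$, where $\lambda=1$ if the targets coincide and $\lambda=D^{-2}$ otherwise.

- If the targets coincide, take $u$ parallel to $\boldsymbol S^{1/2}\boldsymbol e_{d_1}$.
- Otherwise, take $u$ uniformly at random. For a fixed unit vector $z$, the variable $|u^*z|^2$ has the $\mathrm{Beta}(1,D-1)$ law. It is below $D^{-2}$ with probability at most $(D-1)/D^2$. A union bound over the $D$ outputs leaves a suitable $u$.

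**Step 4: the error bound.** Take any $n$-point rule for each $\Pi_j$, with error measure $\boldsymbol\nu_j$. Let $\mu_d^j$ be the discrete measure that this rule places on output $d$. By (9) and (A₁), for almost every $\omega\in Q$,

$$
\hat{\boldsymbol\nu}_j^*\boldsymbol S\hat{\boldsymbol\nu}_j\ge c\lambda N^{-2\alpha}\Big|\hat\Pi_j-\frac1{v_{d_j}}\sum_d\hat\mu_d^j\,v_d\Big|^2. \tag{10}
$$

Fix $\xi$. A node $x$ with weight $w$ contributes $w\,e^{-2\pi i\omega(0,\xi)\cdot x}z^k$ to the Fourier transform at $\omega(k,\xi)$, where $z=(e^{-2\pi iLx_l})_{l\le p}$. Therefore $(\hat\mu_d^j(\omega(k,\xi)))_{d,k}\in Z$, wherever the nodes lie.

The terms subtracted in (10), indexed by $j$ and $k$, thus form an array of the type (6), which belongs to the cone $W$. Sum (10) over $j$ and $k$, bound the sum below by the distance to $W$, and integrate over $\xi$. By (1) and (8), the squared errors of the $J$ rules sum to at least

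$$
c\lambda N^{-2\alpha}\,L^p\theta^2N^{-p}\,\varepsilon^2M\ \ge\ c\,J\theta^2N^{-2\alpha}.
$$

Taking the infimum over the rules proves the lemma. ∎

### Proof of Theorem 1

Fix $D$, the indices and the targets. For each large $\ell$, put

$$
N=2^\ell,\qquad\theta=a2^{-\ell t},\qquad n_\ell=\Big\lfloor\frac{2^{\ell p}}{C\log2D}\Big\rfloor ,
$$

with $C$ as in Lemma 5. Condition on all levels of (A₂) other than $\ell$, and apply Lemma 5(a). The failure probabilities are summable in $\ell$. By the Borel–Cantelli lemma, almost surely

$$
\inf_{\boldsymbol C}\max_je_{n_\ell}(\boldsymbol C,d_j,\Pi_{i_j})\ge c_D2^{-\ell(\alpha+t)}
$$

for all large $\ell$. Given $n$, take the least $\ell$ with $n_\ell\ge n$. Then $e_n\ge e_{n_\ell}$ and $2^{\ell p}\le2^pCn\log2D$, which gives the claimed bound. There are only countably many choices of $D$, indices and targets, so the bounds hold simultaneously. ∎

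### Proof of Theorem 2

Part (ii) follows from Lemma 5(c) in the same way.

For part (i), define $N$, $\theta$ and $n_\ell$ as above, using the constants of Lemma 5(b). Condition on the levels other than $\ell$, which fixes a measure $\Pi^0$. Let $q_\ell$ be the conditional probability that $e_{n_\ell}(\boldsymbol C,d,\Pi)<c\,\theta N^{-\alpha}$.

Apply Lemma 5(b) with every $\Pi_j^0$ equal to $\Pi^0$. The kernel is fixed, so the $2D$ errors are independent, and $q_\ell^{2D}\le2e^{-cDN^p}$. Hence $q_\ell\le2e^{-cN^p/2}$, which is summable in $\ell$. The argument concludes as before, now with constants independent of $D$. ∎

### Proof of Theorem 3

**Lower bound.** Fix a smooth probability density $\rho_0$, supported in $[-1,2]^p$ and at least $\delta_0>0$ on $[0,1]^p$. Let $N$ be the least integer allowed by Lemma 5(b), and put

$$
\rho_j=\rho_0+\delta_0N^{-t}h_N^{(j)},\qquad j\le2D .
$$

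These are uniformly bounded probability densities. They satisfy $\|\rho_j\|_t\le A_0$, because $\|\hat h_N\|_{L_2(|\omega|\ge R)}\le C\min\{1,(N/R)^k\}$ for an integer $k>t$. The event (8) has positive probability. For any realisation in this event, every admissible kernel has error at least $cN^{-\alpha-t}\asymp(n\log D)^{-(\alpha+t)/p}$ on one of these densities.

**Upper bound.** We use the standard method of quantising wavelet coefficients with nets. Let $C_1$ be a constant fixed below. If $n<C_1$, then $D$ is bounded and the zero rule suffices. Otherwise, let $j_0\ge0$ be maximal with $C_12^{j_0p}\le n$. Let $I$ be the largest integer in $[0,j_0]$ such that

$$
2+I\,2^p\,5^{2^{Ip}}\le D .
$$

Maximality and $D\le2^n$ give $2^{Ip}\ge c\log D$. Put $j_1=j_0+I$, so that $2^{j_1p}\ge cn\log D$.

Take a $\frac12$-net of the unit sphere of $\mathbb R^{2^{Ip}}$ with at most $5^{2^{Ip}}$ points. By repeatedly approximating the residual, any vector can be approximated to relative error $2^{-r}$ by a linear combination of $r$ net points.

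The first output is $f_1$, and the filter $G_2$ is the scaling function at level $j_0$. We add one filter for each level $j_0\le j<j_1$, each of the $2^p-1$ wavelet types, and each net point $u$. This filter is the combination, with coefficients $u$, of the wavelets of that level and type at positions $\{0,\dots,2^I-1\}^p$. There are at most $D$ outputs in total, and any unused outputs are taken to be copies of $f_1$.

Given a density $\rho$ from $\mathcal P_t$, reproduce its scaling part at level $j_0$ exactly, using at most $C2^{j_0p}$ translates of $G_2$. At each level $j_0\le j<j_1$, group the coefficients of each type into cubic blocks of side $2^I$. Since $j\ge I$, at most $C2^{(j-I)p}$ blocks are non-zero. Approximate each block with

$$
r_j=\lceil(\alpha+t+1)(j_1-j)\rceil
$$

translated filters. The total number of evaluations is at most

$$
C2^{j_0p}\Big(1+\sum_{j_0\le j<j_1}r_j2^{-(j_1-j)p}\Big)\le C_12^{j_0p}\le n .
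$$

The first inequality fixes $C_1$, independently of $I$ and $j_0$. By (2) and (4), the squared error is at most

$$
C\sum_{j_0\le j<j_1}2^{-2(\alpha+t)j}4^{-r_j}+C\sum_{j\ge j_1}2^{-2(\alpha+t)j}\le C2^{-2(\alpha+t)j_1}.
$$

This is at most $C(n\log D)^{-2(\alpha+t)/p}$. ∎

### Proof of Theorem 4

Fix $D$. Let $N=2^\ell$, $M=\dim E_N\asymp N^p$ and $n=\lfloor N^p/(C\log2D)\rfloor$, with $C$ large.

**The algebraic set.** For a rule, let $\mu_{d,ki}$ be the integral of $Y_{ki}$ against the discrete measure placed on output $d$. Put $v_k=\boldsymbol S_k\boldsymbol e_1/(\boldsymbol S_k)_{11}$. By (3) and the Cauchy–Schwarz inequality, the squared error is at least

$$
c_0(2N)^{-2\alpha}\sum_{k=N}^{2N-1}\sum_i\Big(\Pi[Y_{ki}]-\sum_dv_{k,d}\,\mu_{d,ki}\Big)^2. \tag{11}
$$

In spherical coordinates, each of these harmonics is a trigonometric polynomial of degree less than $2N$ in each of the $p$ angles. Negative frequencies can be removed by absorbing a common monomial into the weight of each node. Hence $(\mu_{d,ki})$ lies in a fixed linear image of $Z$, with $K=4N$.

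Let $W'\subset\mathbb C^M$ be the closure of the set of arrays $(\sum_dv_{k,d}\mu_{d,ki})_{k,i}$, where $\mu$ ranges over this image and the $v_k\in\mathbb C^D$ are arbitrary. This cone is obtained by imposing $M$ quadratic equations and projecting. By (G1) and Lemma 2,

$$
\deg W'\le2^M\deg Z\le C_2^M,\qquad\dim W'\le(p+1)n+DN ,
$$

where $C_2$ depends only on $p$. Since $p\ge2$, the dimension is at most $M/4$ for all large $\ell$.

**The random vector.** Let $Y\in\mathbb R^M$ be $\sqrt M$ times the coefficient vector of $g_\ell$. Then $|Y|\le\sqrt M$, and $Y$ is uniform on a convex body. We bound the volume of this body from below.

Take a net of $\mathbb S^p$ with geodesic mesh $1/(4N)$ and $\mathcal O(M)$ points. By Bernstein's inequality on great circles, any $g\in E_N$ that is bounded by $1/2$ on the net has $\|g\|_\infty\le1$. If $Y$ is replaced by a standard Gaussian vector, the addition formula shows that each value $g(x)$ is standard normal. By Šidák's inequality, the body has Gaussian measure at least $c^M$. Its volume is therefore at least $c^M$, so $Y$ has density at most $c^{-M}$.

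**Conclusion.** Lemma 1 with $\kappa=M$ gives a constant $\varepsilon$, independent of $D$, such that $\operatorname{dist}(Y,W')>\varepsilon\sqrt M$ with probability at least $1-e^{-M}$. The other terms of the density are orthogonal to $E_N$. On this event, (11) is therefore at least $cN^{-2(\alpha+t)}$ for every kernel and every $n$-point rule. The Borel–Cantelli lemma and monotonicity in $n$ finish the proof, as for Theorem 1. ∎

### Proof of Corollary 1

Use Lemma 3 with $D=J=2$, $d_1=d_2=1$ and $K=\lceil Cn^{1/p}\rceil$. For large $C$, we have $\dim W\le3m/2$. Apply Lemma 1 to the uniform distribution on the unit polydisc of $\mathbb C^{2\times\Lambda}$. It gives a point $Y$ of the polydisc with $\operatorname{dist}(Y,W)\ge c\sqrt m$.

Write $k^+=k+(1,0,\dots,0)$. Let $g_j$ be the real trigonometric polynomial with

$$
\hat g_j(k^+)=c'K^{-r}m^{-1/2}Y_{jk},\qquad k\in\Lambda,
$$

with the conjugate coefficients at $-k^+$, and with no other frequencies. For small $c'$, both functions lie in the unit ball of $H^r(\mathbb T^p)$.

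For any $\varphi$ and any two $n$-term approximants, the Fourier coefficients at the frequencies $k^+$ form an array of the type (6), with $v_k=(1,\hat\varphi(k^+))$ and $\mu^j\in\Sigma_0\times\Sigma_n$. Since $W$ is a cone, Parseval's identity shows that the two squared errors sum to at least $cK^{-2r}$. ∎
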